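# Minimizing the Bethe free energy in stable switching linear dynamical systems: accuracy over arbitrary horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an accuracy guarantee, uniform in the sequence length, for the Bethe free energy that underlies expectation propagation in switching linear dynamical systems. The data are drawn from the model, and each cluster holds $k$ switches on either side of a time slice. We assume mean-square stability, positive transition probabilities, one observable mode sequence, and nondegeneracy conditions that allow singular process noise in all modes but one. Minimizing the free energy then gives the log-likelihood per step and the smoothed beliefs with an expected, time-averaged error that decays exponentially in $k$. The double-loop algorithm attains this accuracy from an explicit starting point. A single forward pass has no such guarantee. We give a scalar system that meets our assumptions, with one noiseless mode, on which the generalized pseudo-Bayes filter of every order fails almost surely.

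## 1 INTRODUCTION

Deterministic algorithms that collapse Gaussian mixtures in switching linear dynamical systems come in two kinds: filters and iterative methods. Filters visit each observation once. Examples are the generalized pseudo-Bayes (GPB) filters (Ackerson and Fu, 1970; Bar-Shalom and Li, 1993), Kim's filter (Kim, 1994), and their higher-order versions (Hashimzade et al., 2024). Iterative methods revise each collapse in the light of all the evidence. The main example is expectation propagation (Minka, 2001). Heskes and Zoeter (2002) worked it out for these systems and gave a double-loop algorithm that decreases a Bethe free energy. In their simulations on short sequences, minima of this free energy usually improved on GPB. Zoeter and Heskes (2005) extended the method to larger clusters. In this article we ask whether the minimum is close to the truth, and whether minimization achieves anything that a larger filter cannot.

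Earlier guarantees address other questions. Boyen and Koller (1998) bound the error of projected filters in terms of a projection error that is assumed small. Chopin et al. (2011) give stability conditions for the mixture Kalman filter, a sampling method. Li (2023) studies estimation with collapsed filters whose order grows with the sample size. For expectation propagation there are bounds for strongly log-concave models (Dehaene and Barthelmé, 2015) and perturbative corrections (Opper et al., 2013). We know of no accuracy guarantee for its free energy in switching systems, where worst-case inference is NP-hard (Lerner and Parr, 2001).

The obstacle is that neighboring clusters agree only on two moments, so the quantities being optimized need not be marginals of any distribution. A minimizer might exploit this freedom, especially along rare mode sequences in which the state is neither observed nor forgotten.

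In Section 2 we state that it cannot. For a fixed stable system satisfying the assumptions given there, and data drawn from it, the expected error per step is exponentially small in the cluster size, at every sequence length. Section 3 proves this for the log-likelihood and Section 4 for the beliefs and the double-loop algorithm. Section 5 presents a system in the same class that defeats GPB filters of all orders. Section 6 discusses the scope of the results.

## 2 THE FREE ENERGY OF A SWITCHING SYSTEM

### 2.1 THE MODEL

The switches $s_1,\dots,s_T$ form a Markov chain on $M$ modes, with positive initial and transition probabilities. The continuous state has dimension $N$ and starts independently from $z_0\sim\mathcal N(m_0,S_0)$, with $S_0\succ0$. Given $s_t=j$,

$$z_t\sim\mathcal N(A_jz_{t-1}+a_j,\,Q_j),\qquad y_t\sim\mathcal N(C_jz_t+d_j,\,R_j).$$

A finite sequence of modes is called a *word*. We make three assumptions.

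- **A1.** For all $j$, $R_j\succ0$ and $A_jA_j^\top+Q_j\succ0$. At least one mode is *noisy*, meaning $Q_j\succ0$.
- **A2.** Some word $j_1\cdots j_n$ is observable: only $z=0$ satisfies $C_{j_i}A_{j_i}\cdots A_{j_1}z=0$ for all $i\le n$.
- **A3.** The system is mean-square stable: $\mathbb E\|A_{s_t}\cdots A_{s_1}\|^2\to0$.

Individual modes may be unstable, unobserved or noiseless. Throughout, $\mathbb E$ is expectation under the model. The constants $c,C>0$ depend only on the model and may change from line to line.

By submultiplicativity the decay in A3 is exponential, whatever the first mode. Hence

$$\mathbb E\big[\,|z_{t+n}|^2\mid s_{1:t},z_t\big]\le C+Ce^{-cn}|z_t|^2. \tag{1}$$

In particular $y=y_{1:T}$ satisfies $\mathbb E|y|^2\le CT$, so its entropy is at most $CT$.

### 2.2 WINDOWS AND EXPECTATION CONSTRAINTS

The *window* $w_t$ consists of the switches $s_{t-k},\dots,s_{t+k}$ with indices in $1,\dots,T$. The supernodes $x_t=(w_t,z_t)$ form a Markov chain. We write $\kappa_0$ for its initial law and $\kappa_t$ for its transition kernels. The switches in $w_{t-1}$ and $w_t$ together are denoted by $\sigma_t$, with $\sigma_0=w_0$.

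A *feasible point* consists of distributions $\hat p_0(x_0)$ and $\hat p_t(x_{t-1},x_t)=\hat p_t(\sigma_t,z_{t-1},z_t)$, together with beliefs $q_t(x_t)$. Each belief is a nonsingular Gaussian in $z_t$ given $w_t$. The expectation constraints require $\hat p_t$, $q_t$ and, for $t<T$, $\hat p_{t+1}$ to agree on the probabilities of $w_t$ and on the mean and covariance of $z_t$ given $w_t$.

The free energy is

$$F=\sum_{t=0}^T \mathrm{KL}(\hat p_t\,|\,q_{t-1}\kappa_t)-\sum_{t=1}^T\big\langle\log P(y_t|x_t)\big\rangle_{\hat p_t}, \tag{2}$$

with $q_{-1}$ omitted. The constraints give $\langle\log q_{t-1}\rangle_{\hat p_t}=\langle\log q_{t-1}\rangle_{q_{t-1}}$. So (2) is the Bethe free energy of Heskes and Zoeter (2002) for the chain $x_t$, written in a form that also covers singular $Q_j$. Their algorithm has $k=0$, and $k>0$ gives clusters of the kind used by Zoeter and Heskes (2005).

### 2.3 MAIN RESULT

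Let $F^*(y)$ be the infimum of (2) over feasible points, and let $\mathrm{TV}$ denote total variation distance.

**Theorem 1.** *Assume A1–A3 for the model of Section 2.1. There are constants $k_0,c,C$ such that the following hold for all $k\ge k_0$ and all $T\ge1$.*

*(a) The free energy approximates the log-likelihood:*

$$\frac1T\,\mathbb E\,\big|F^*(y)+\log P(y)\big|\le Ce^{-ck}.$$

*(b) Any measurable choice of feasible points with $\mathbb E[F-F^*]\le\varepsilon T$, where $0\le\varepsilon\le1$, satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{TV}\big(q_t,\;P(x_t|y)\big)\le C\big(e^{-ck}+\sqrt k\,\varepsilon^{1/4}\big).$$

A belief has at most $M^{2k+1}$ components. The number of Gaussians per slice needed for a given accuracy is therefore polynomial in the inverse accuracy and independent of $T$. Part (b) compares $q_t$ with the exact posterior itself, not only with its moments.

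## 3 BOUNDING THE FREE ENERGY

From here on $b=\lfloor k/3\rfloor$, and $k$ is larger than a constant that depends on the model.

### 3.1 GOOD AND BAD WORDS

Consider a stretch of time with word $u$, preceding state $z$, observations $Y$ and final state $z'$. Write $Y\sim\mathcal N(o+\Sigma^{1/2}Hz,\Sigma)$ given $u$ and $z$. By A1, $\Sigma\succeq cI$.

Let $\nu=\Sigma^{-1/2}(Y-o)$, let $\Pi$ project onto the range of $H$, and let $\hat z=H^+\nu$ be the least-squares estimate of $z$. Then

$$P(Y,z'|u,z)=\hat\ell\,e^{-e(z)}\,\mathcal N\big(z';\,m+G(z-\hat z),\,S\big), \tag{3}$$

where

$$e(z)=\tfrac12|H(z-\hat z)|^2=\tfrac12|Hz-\Pi\nu|^2,\qquad \hat\ell=\det(2\pi\Sigma)^{-1/2}e^{-|\nu-\Pi\nu|^2/2}.$$

The matrices $G,H,S$ depend only on $u$, and $m$ is affine in $Y$. The next lemma is a form of the contraction of Kalman filters with random coefficients (Bougerol, 1993).

**Lemma 1.** *There is $c_0>0$ such that, with $r=e^{-c_0b}$, the words of length $b$ can be divided into good and bad ones with these properties.*

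1. *Whatever the preceding switches, the next $b$ switches form a bad word with probability at most $r$.*
2. *Fix the switches and observations of a stretch that contains a good word, and any nonsingular Gaussian prior on the state preceding the stretch. States on opposite sides of the word have canonical correlations at most $r$.*
3. *A good word contains a noisy mode and satisfies $S\succ0$ and $G^\top S^{-1}G\preceq r^2H^\top H$. For every $z$, the error $z'-m$ has mean zero and covariance at most $2S$.*

**Proof.** By A1, a nonsingular filter covariance stays nonsingular, and a noisy mode makes it nonsingular.

Let $\omega$ be an observable word followed by a noisy mode. For $u=\omega$, the matrix $H$ is injective and $S\succ0$. The negative logarithm of (3) thus has a positive definite Hessian $K$ in $(z,z')$. Choose $\rho\in(0,1)$ with $\|K_{11}^{-1/2}K_{12}K_{22}^{-1/2}\|\le\rho$.

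Inside a longer stretch, the posterior precision of the two states around a copy of $\omega$ is $K$ plus positive semidefinite diagonal blocks. Their canonical correlations are therefore at most $\rho$. The largest canonical correlation is submultiplicative along a Gauss–Markov chain, so $n$ disjoint copies give $\rho^n$.

Call a word good if it contains at least $c_1b$ disjoint copies of $\omega$. For small $c_1$ and $c_0$, a Chernoff bound gives property 1, and $\rho^{c_1b}\le r/2$ gives property 2.

With the prior $\mathcal N(0,\tau I)$, the correlation bound $r/2$ reads

$$G^\top S^{-1}G\preceq \tfrac{r^2}{4}\big(\tau^{-1}I+H^\top H+G^\top S^{-1}G\big).$$

Letting $\tau\to\infty$ gives the matrix inequality. Finally, $z'-m$ is $G(z-\hat z)$ plus independent noise of covariance $S$, and $H(z-\hat z)\sim\mathcal N(0,\Pi)$. This gives the last claim. ∎

### 3.2 AN UPPER BOUND

Let $t_-=\max(t-k-1,0)$ and $t_+=\min(t+k,T)$. Replace the law of $z_{t_-}$ given $w_t$ by the Gaussian with the same moments, and run a Kalman smoother on the observations in the window. Call the result $\bar q_t(z_t|w_t)$ and its covariance $\bar V$.

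**Lemma 2.** *For every $t$, $\ \mathbb E\,\mathrm{KL}\big(P(z_t|w_t,y)\,|\,\bar q_t\big)\le Ce^{-ck}$.*

**Proof.** The smoother is linear, so $\bar V$ is also its true mean-square error given $w_t$. Let $V$ be the covariance of $z_t$ given all switches and observations. Conditioning reduces entropy, so the quantity to be bounded is at most $\frac12\mathbb E[\log\det\bar V-\log\det V]$.

Suppose that the $b$ switches ending at $t$ are good, unless $t_-=0$, and that the $b$ switches after $t$ are good, unless $t_+=T$. In the smoother, condition additionally on $z_{t_-}$ if $t_->0$ and on $z_{t_+}$ if $t_+<T$. The resulting covariance is at most $V$, by the Markov property. The two end states are independent given $z_t$, and by Lemma 1 each adds at most $r^2(1-r^2)^{-1}\bar V^{-1}$ to the precision. So $\log\det\bar V-\log\det V\le Cr^2$.

The remaining windows have probability at most $2r$. Let $L$ be the number of times from the last noisy step at or before $t$ to the first noisy step after $t$. Use times $0$ and $T$ if these steps do not exist. We claim that

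$$V\succeq e^{-CL}I. \tag{4}$$

To see this, condition on the state before the first of these steps and on the state after the second, where they exist. Then $z_t$ is a constant plus a linear image of a standard normal vector $\xi$, with prior covariance at least $e^{-CL}I$ by A1. The remaining relevant data are affine in $\xi$, with a matrix of norm at most $e^{CL}$, plus independent noise of covariance at least $cI$. The posterior precision of $\xi$ is thus at most $e^{CL}I$, which proves (4).

Now $L$ has geometric tails, and $\mathbb E\operatorname{tr}\bar V\le C$ by (1). By Cauchy–Schwarz the remaining windows contribute at most $C\sqrt r$. ∎

The exact two-slice marginals, together with their collapses $q_t^{\rm ex}$, form a feasible point. The posterior is Markov in $x_t$, so the chain rule gives

$$F^{\rm ex}+\log P(y)=\sum_{t=0}^{T-1}\mathrm{KL}\big(P(x_t|y)\,|\,q_t^{\rm ex}\big). \tag{5}$$

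The collapse minimizes each divergence. By Lemma 2, the expectation of (5) is at most $CTe^{-ck}$.

### 3.3 A LOWER BOUND

The discrete parts of any feasible point can be glued into a distribution

$$\mu_y(s)=\hat p_0(w_0)\prod_{t=1}^T\hat p_t(\sigma_t|w_{t-1}),$$

whose marginals are the $\hat p_t(\sigma_t)$. The chain rule turns (2) into

$$F=\mathrm{KL}\big(\mu_y\,|\,P(s)\big)+\sum_{t=0}^T(D_t+\Psi_t),$$

where

$$D_t=\big\langle\mathrm{KL}\big(\hat p_t(z_{t-1}|\sigma_t)\,|\,q_{t-1}(z_{t-1}|w_{t-1})\big)\big\rangle,$$

$$\Psi_t=\big\langle\mathrm{KL}\big(\hat p_t(z_t|z_{t-1},\sigma_t)\,|\,P(z_t|z_{t-1},s_t)\big)-\log P(y_t|z_t,s_t)\big\rangle.$$

These averages are under $\hat p_t$. At $t=0$ we have $D_0=0$, the transition is the prior, and there is no observation.

The continuous parts cannot be glued. Only quadratic functions of $z_t$, with coefficients determined by $w_t$, pass from one slice to the next. We construct such functions block by block. Related uses of conditional entropies appear in Globerson and Jaakkola (2007) and Poulin and Hastings (2011).

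Cut $1,\dots,T$ into blocks $1,\dots,\bar n$ of length $b$, the last possibly shorter. Block $n$ has word $u_n$, observations $Y_n$ and final state $\zeta_n$, and we index the quantities in (3) by $n$. Time $0$ is block $0$. It counts as good, with $\hat\ell_0=1$, $e_0=0$, $G_0=0$ and the prior parameters $m_0,S_0$. The last block counts as bad, and $e_{\bar n+1}=0$. Let $B$ be the number of bad blocks other than the last.

Within block $n$, start from $v_t=(1-r)e_{n+1}$ at its last time. Define $v_{t-1}$ and a linear-Gaussian kernel $\pi_t$ by

$$e^{-v_{t-1}(z)}\,\pi_t(z'|z)=P(z'|z,s_t)\,P(y_t|z',s_t)\,e^{-v_t(z')}.$$

Put $\Delta_t=\langle\mathrm{KL}(\hat p_t(z_t|z_{t-1},\sigma_t)\,|\,\pi_t)\rangle$. Finally, let $J(s,y)=\prod_{n=0}^{\bar n}J_n$, where $J_n=\hat\ell_n$ for a bad block and, for a good block,

$$J_n=\hat\ell_n(1+r)^{N/2}\int dz'\,\mathcal N\big(z';m_n,(1+r)S_n\big)\,e^{-(1-r)e_{n+1}(z')}.$$

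**Lemma 3.** *We have $P(y|s)\le J(s,y)$. For every $y$ and every feasible point,*

$$F\ge\mathrm{KL}\big(\mu_y\,|\,P(s)\big)-\langle\log J\rangle_{\mu_y}+\sum_t(D_t+\Delta_t), \tag{6}$$

*and $F\ge\sum_n\langle e_n(\zeta_{n-1})\rangle-CT$.*

**Proof.** By the definition of $\pi_t$,

$$\Psi_t=\Delta_t+\langle v_{t-1}(z_{t-1})\rangle_{\hat p_t}-\langle v_t(z_t)\rangle_{\hat p_t}.$$

The functions $v$ of block $n$ are quadratic. Given $y$, their coefficients depend only on $u_n$ and $u_{n+1}$, which lie in all the windows concerned. The expectation constraints therefore make the sum telescope:

$$\sum_{t\in\text{block }n}(\Psi_t-\Delta_t)=\langle v^{\rm in}_n(\zeta_{n-1})\rangle-(1-r)\langle e_{n+1}(\zeta_n)\rangle.$$

Here $e^{-v_n^{\rm in}(z)}$ is the integral of (3) against $e^{-(1-r)e_{n+1}(z')}$.

We claim that

$$e^{-v_n^{\rm in}(z)}\le J_n\,e^{-(1-r)e_n(z)}. \tag{7}$$

For a bad block this follows from $e_n,e_{n+1}\ge0$. For a good block use $|a-d|^2\ge|a|^2/(1+r)-|d|^2/r$ in the norm defined by $S_n^{-1}$. With $d=G_n(z-\hat z_n)$, Lemma 1 gives $|d|^2\le2r^2e_n(z)$. Thus

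$$\mathcal N(z';m_n+d,S_n)\le(1+r)^{N/2}\,\mathcal N\big(z';m_n,(1+r)S_n\big)\,e^{re_n(z)},$$

which proves (7).

Summing over blocks now gives (6). Applying (7) backward through the integral that defines $P(y|s)$ gives $P(y|s)\le J$. For the last claim, repeat the telescoping with terminal function $v=0$ in every block, and use $\sum_n\log\hat\ell_n\le CT$. ∎

### 3.4 A REFERENCE PROCESS

After a bad block, $J$ lets the state take whichever value fits the next observations best. We must show that a minimizer gains little from this. The idea is to compare $P(s)J(s,y)$ with a normalized distribution.

Put $\lambda=r^{1/(2N)}$ and define a process $P^\circ$ as follows.

- The switches follow their prior.
- If block $n-1$ is good, $Y_n$ has density proportional to $\hat\ell_ne^{-(1-r)e_n(\zeta_{n-1})}$. Otherwise it has density proportional to $\hat\ell_ne^{-\lambda|Y_n|^2/2}$.
- If block $n$ is good, $\zeta_n\sim\mathcal N(m_n,(1+r)S_n)$. Otherwise $\zeta_n=0$.

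For any measurable family $\mu_y$, write $\mu(s,y)=P(y)\mu_y(s)$ and $\mathcal K=\mathrm{KL}(\mu\,|\,P^\circ(s,y))$.

**Lemma 4.** *We have $b\langle B\rangle_\mu\le C\mathcal K+CTe^{-ck}$ and*

$$\mathbb E\big[\mathrm{KL}(\mu_y\,|\,P(s))-\langle\log J\rangle_{\mu_y}+\log P(y)\big]\ge\tfrac12\mathcal K-CTe^{-ck}. \tag{8}$$

**Proof.** We compute the normalizers of $Y_n$ in the variable $\nu$. After a good block the normalizer is $(1-r)^{-\operatorname{rank}H/2}$. After a bad block, $|Y|^2\ge c|\Pi(\nu+\Sigma^{-1/2}o)|^2$ shows that it is at most $(C/\lambda)^{N/2}\le r^{-1/3}$. Hence

$$P(s)J(s,y)\le P^\circ(s,y)\,r^{-B/3}\,e^{CrT+\lambda|y|^2/2}.$$

The left side of (8) equals $\langle\log[\mu/(P(s)J)]\rangle_\mu$. It is therefore at least

$$\mathcal K-\tfrac13\log(1/r)\,\langle B\rangle_\mu-C(r+\lambda)T.$$

Lemma 1 gives $\langle r^{-2B/3}\rangle_{P^\circ}\le(1+r^{1/3})^T$. The Donsker–Varadhan inequality

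$$\langle f\rangle_\mu\le\mathrm{KL}(\mu\,|\,P^\circ)+\log\langle e^f\rangle_{P^\circ} \tag{9}$$

then gives $\frac23\log(1/r)\langle B\rangle_\mu\le\mathcal K+Tr^{1/3}$. Both claims follow. ∎

**Proof of Theorem 1(a).** Let $Z(y)=\sum_sP(s)J(s,y)$. By Lemma 3, $Z(y)\ge P(y)$ and

$$-\log\frac{Z(y)}{P(y)}\le F^*+\log P(y)\le F^{\rm ex}+\log P(y).$$

Taking $\mu_y\propto P(s)J(s,y)$ in (8) gives $\mathbb E\log[Z(y)/P(y)]\le CTe^{-ck}$. The right side is nonnegative and was bounded below (5). ∎

## 4 FROM FREE ENERGY TO BELIEFS

Fix feasible points as in Theorem 1(b), and put $\delta=\varepsilon+e^{-ck}$. Part (a) and Lemmas 3 and 4 give

$$\mathcal K+b\langle B\rangle_\mu+\mathbb E\sum_t(D_t+\Delta_t)\le C\delta T,\qquad \mathbb E\sum_n\langle e_n(\zeta_{n-1})\rangle\le CT. \tag{10}$$

We show that (10) forces the beliefs close to a target that does not depend on the feasible points. The exact marginals also satisfy (10), so they are close to the same target.

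### 4.1 REGULAR BLOCKS

Call a block $n\in\{1,\dots,\bar n-1\}$ *regular* if it is good and

$$|m_n|\le\Lambda,\qquad|\zeta_n|\le\Lambda,\qquad\Lambda^{-1}I\preceq S_n\preceq\Lambda I.$$

**Lemma 5.** *For every $\eta>0$ there is a $\Lambda$ such that, for all large $b$, any $j$ given blocks are all irregular with $P^\circ$-probability at most $\eta^j$.*

**Proof.** Let $U_n=1+|\zeta_n|$ for a good block and $U_n=1/\lambda$ for a bad one. Write $\mathbb E^\circ$ for expectation under $P^\circ$ given the earlier blocks, and $o(1)$ for terms that vanish as $b\to\infty$. The event that block $n$ is bad contributes $o(1)$ to $\mathbb E^\circ U_n$ and at most $1$ to $\mathbb E^\circ U_n^2$.

Suppose that block $n-1$ is good. Given $u_n$, the observations $Y_n$ have the same mean as in the model started from $\zeta_{n-1}$, and at most twice the covariance. Since $m_n$ is affine in $Y_n$, Lemma 1(3) and (1) give

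$$\mathbb E^\circ\big[(|m_n|^2+\operatorname{tr}S_n+|\zeta_n|^2)\,1_{\rm good}\big]\le C+Ce^{-cb}|\zeta_{n-1}|^2. \tag{11}$$

Suppose instead that block $n-1$ is bad. Given $u_n$, the vector $Y_n$ is Gaussian with covariance at most $I/\lambda$. Its mean minimizes $|(I-\Pi)\Sigma^{-1/2}(Y-o)|^2+\lambda|Y|^2$, so it has norm at most $|o|$.

For good $u_n$ write $m=m(o)+\Theta(Y-o)$. By Lemma 1(3), $m(o)$ is the mean of $z'$ in the model started from zero. In that model, $z'-m$ contains $-\Theta$ times the observation noise as an independent summand, so $\|\Theta\|^2\le C\|S\|$. By (1), the averages of $|m(o)|^2$, $\|S\|$ and $|o|^2/b$ over words are bounded. Cauchy–Schwarz gives $\mathbb E^\circ U_n\le C\sqrt{b/\lambda}=o(1)U_{n-1}$.

In both cases $\mathbb E^\circ U_n\le C+o(1)U_{n-1}$. We claim that, for any $\eta'>0$ and large $\Lambda$ and $b$,

$$\mathbb E^\circ\big[U_n1_{\rm irregular}\big]\le\eta'U_{n-1}. \tag{12}$$

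If $U_{n-1}\ge2C/\eta'$, this follows from the bound just obtained. Otherwise block $n-1$ is good and $\zeta_{n-1}$ is bounded, so $\mathbb E^\circ U_n^2$ is bounded. The probability of irregularity is then arbitrarily small. This follows from Lemma 1(1), from Markov's inequality in (11), and from the argument for (4) applied to $S_n$. Cauchy–Schwarz gives (12).

Across any gap, the conditional expectation of $U$ grows by at most a constant factor. Iterating (12) therefore bounds the required probability by $(C\eta')^j$. ∎

### 4.2 THE SWITCHES

**Lemma 6.** *Under (10), $\ \sum_t\mathbb E\,\mathrm{TV}\big(\mu_y(w_t),P^\circ(w_t|y)\big)\le CT(k\sqrt\delta+e^{-ck})$.*

The proof uses splitting (Nummelin, 1978) and a coupling of the kind used for filter stability (Kleptsyna and Veretennikov, 2008).

**Proof.** Extend $\mu$ to the $\zeta_n$ using $P^\circ(\zeta|s,y)$, which leaves $\mathcal K$ unchanged.

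Call a run of $b$ consecutive blocks *poor* if more than a quarter of them are irregular. Fix $\eta$ with $2\eta^{1/4}\le e^{-1}$. By Lemma 5 and a union bound, any $j$ disjoint runs are all poor with $P^\circ$-probability at most $e^{-bj}$. The number $X$ of poor runs in a disjoint family thus satisfies $\langle2^X\rangle_{P^\circ}\le(1+e^{-b})^T$. All runs can be divided into $b$ disjoint families, so (9) gives

$$\sum_{\rm runs}\mu(\text{poor})\le Cb\,(\mathcal K+Te^{-b}). \tag{13}$$

The same holds for $P(y)P^\circ(s,\zeta|y)$, whose divergence from $P^\circ$ is at most $\mathcal K$.

Let $\mathcal K_n$ be the average divergence between the conditional laws of $(u_n,\zeta_n)$ under $\mu$ and $P^\circ$, given $y$ and the earlier blocks. By the chain rule, $\sum_n\mathcal K_n\le\mathcal K$.

The window $w_t$ lies in at most eight blocks, starting with some block $n_t$. Consider the run of $b$ blocks just before $n_t$. Let $\mu'_y$ follow $\mu_y$ before this run, and follow the conditionals of $P^\circ(\cdot|y)$ from then on. If there is no such run, take $\mu'_y=P^\circ(\cdot|y)$. By Pinsker's inequality, the expected distance between $\mu_y$ and $\mu_y'$ up to the end of the window is at most $(\sum\mathcal K_n)^{1/2}$, where the sum covers at most $b+9$ blocks. Summed over $t$, these terms give at most $C(Tb^2\mathcal K)^{1/2}\le CTk\sqrt\delta$.

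It remains to compare $\mu_y'$ with $P^\circ(\cdot|y)$ when the run exists. Fix $y$. If block $n$ is good, only one factor in the weight of a path links $(u_{1:n},\zeta_{0:n-1})$ to $(\zeta_n,u_{n+1},\dots)$. It is

$$\phi_n=P(\text{first switch of }u_{n+1}\mid\text{last switch of }u_n)\;\mathcal N\big(\zeta_n;m_n,(1+r)S_n\big).$$

For a regular block, $\theta\le\phi_n\le1/\theta$, with $\theta>0$ independent of $b$. Given the path, mark each regular block independently with probability $\theta/\phi_n\ge\theta^2$.

A mark replaces $\phi_n$ by a constant, and regularity is a condition on $u_n$ together with a separate condition on $\zeta_n$. So, given a mark at $n$, the law of $(\zeta_n,u_{n+1},\dots)$ does not depend on the earlier variables or marks.

Draw independent marked paths from $\mu_y'$ and $P^\circ(\cdot|y)$. After their first common mark in the run they have the same conditional law. If neither has a poor run, at least $b/2$ blocks are regular in both. Hence

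$$\mathrm{TV}\big(\mu_y'(w_t),P^\circ(w_t|y)\big)\le\mu_y'(\text{poor})+P^\circ(\text{poor}|y)+(1-\theta^4)^{b/2}.$$

Replace $\mu_y'(\text{poor})$ by $\mu_y(\text{poor})$, at the cost already bounded. Each run serves at most $b$ values of $t$, so (13) contributes $CT(k^2\delta+e^{-ck})$. If $k\sqrt\delta\le1$ this has the required size. Otherwise the lemma is trivial. ∎

### 4.3 THE CONTINUOUS STATES

For $t$ in block $n$, let $n'=\max(n-1,0)$ and let $\tau_0$ be the time just before block $n'$. Let $\mathcal G_t$ be the event that block $n'$ is good.

On $\mathcal G_t$, start from $\hat z_{n'}$ at time $\tau_0$ and apply the kernels $\pi_\tau$ up to time $t$. If $n'=0$, start from $\pi_0$. By A1 and Lemma 1 the result is a nonsingular Gaussian $\gamma_t$. Given $y$, it depends only on $u_{n'},u_{n'+1},u_{n'+2}$. Since $3b\le k$, these words lie in every window from time $\max(\tau_0,0)$ to $t$. Off $\mathcal G_t$, let $\gamma_t$ be standard normal.

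**Lemma 7.** *Under (10), $\ \sum_t\mathbb E\big\langle\mathrm{TV}(q_t(z_t|w_t),\gamma_t)\big\rangle_{\mu_y}\le CT(\sqrt k\,\delta^{1/4}+e^{-ck})$.*

**Proof.** We use two facts about the quadratic Wasserstein distance $d_W$.

- If $\gamma$ is Gaussian with covariance $V$, then $d_W(p,\gamma)^2\le2\|V\|\,\mathrm{KL}(p|\gamma)$ (Talagrand, 1996).
- The functional $\operatorname{tr}\operatorname{Cov}(\xi)^{1/2}$ is $\sqrt N$-Lipschitz in $d_W$. Indeed, it is the maximum of $\langle\xi^\top\xi'\rangle$ over centered $\xi'$ with covariance at most $I$.

Fix $t$ and work on $\mathcal G_t$, in affine coordinates for $z_t$ in which $\gamma_t=\mathcal N(0,I)$. Averages in this proof include the average over $y$, and so do $D_\tau$ and $\Delta_\tau$.

For $\tau_0\le\tau\le t$, draw $x_\tau$ from $q_\tau$ and continue with $\pi_{\tau+1},\dots,\pi_t$. Call the final state $\xi$, and put

$$f_\tau^2=\big\langle1_{\mathcal G_t}|\xi|^2\big\rangle,\qquad g_\tau=\big\langle1_{\mathcal G_t}\operatorname{tr}\operatorname{Cov}(\xi|w_\tau,y)^{1/2}\big\rangle.$$

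Given $x_\tau$ and $y$, the vector $\xi$ is Gaussian. Its covariance is at most $I$, with equality at $\tau_0$.

Start the chain from $z$ instead of $\hat z_{n'}$, and let $d=G_{n'}(z-\hat z_{n'})$. The Gaussian law of $\zeta_{n'}$ has some covariance $S'\preceq S_{n'}$, and its mean shifts by $S'S_{n'}^{-1}d$. The divergence between the two laws is thus at most $\frac12d^\top S_{n'}^{-1}d\le r^2e_{n'}(z)$. By data processing, the mean of $\xi$ has squared norm at most $2r^2e_{n'}(z)$. With $p=\mu(\mathcal G_t)$, this gives

$$f_{\tau_0}^2\le Np+2r^2\langle e_{n'}\rangle,\qquad g_{\tau_0}\ge Np.$$

We pass from $\tau-1$ to $\tau$ in three steps. The first is absent when $\tau=0$.

1. Replace $q_{\tau-1}(\cdot|w_{\tau-1})$ by $\hat p_\tau(z_{\tau-1}|\sigma_\tau)$. The constraints leave $f$ unchanged. By data processing, the two facts and Cauchy–Schwarz, $g$ falls by at most $f_{\tau-1}\sqrt{2ND_\tau}$.
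2. Replace $\pi_\tau$ by $\hat p_\tau(z_\tau|z_{\tau-1},\sigma_\tau)$. The two versions of $\xi$ can be coupled at mean-square distance at most $2\Delta_\tau$. So $f$ rises by at most $\sqrt{2\Delta_\tau}$, and $g$ falls by at most $\sqrt{2N\Delta_\tau}$.
3. Collapse onto $q_\tau$. This leaves $f$ unchanged. It cannot decrease $g$, because $\operatorname{tr}V^{1/2}$ is monotone and concave.

Let $\chi_t=r^2\langle e_{n'}\rangle+\sum_{\tau_0<\tau\le t}(D_\tau+\Delta_\tau)$. If $k\chi_t\le1$, all $f_\tau$ are bounded and

$$\big\langle1_{\mathcal G_t}\,d_W(q_t(\cdot|w_t),\gamma_t)^2\big\rangle=f_t^2-2g_t+Np\le C\sqrt{k\chi_t}.$$

The total variation distance from a Gaussian to $\mathcal N(0,I)$ is at most $Cd_W$. The contribution of $\mathcal G_t$ is therefore at most $C(k\chi_t)^{1/4}$, which holds trivially when $k\chi_t>1$.

By (10), $\sum_t\chi_t\le CTk(\delta+r^2)$ and $\sum_t\mu(\mathcal G_t^c)\le C\delta T$. Jensen's inequality finishes the proof. ∎

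**Proof of Theorem 1(b).** By Lemmas 6 and 7, the expected, time-averaged distance from $q_t$ to $P^\circ(w_t|y)\,\gamma_t(z_t|w_t)$ is at most $C(\sqrt k\,\delta^{1/4}+e^{-ck})$. Here we used $\min(1,k\sqrt\delta)\le\sqrt k\,\delta^{1/4}$.

The same bound holds for $q_t^{\rm ex}$, with $\varepsilon=Ce^{-ck}$. By Lemma 2 and Pinsker's inequality, $q_t^{\rm ex}$ is within expected distance $Ce^{-ck}$ of $P(x_t|y)$. The triangle inequality completes the proof. ∎

### 4.4 THE DOUBLE-LOOP ALGORITHM

The inner loop of Heskes and Zoeter (2002) solves a convex problem. It minimizes $F_{\rm bound}$, obtained from (2) by replacing $q_{t-1}$ with a fixed belief $q_{t-1}^{\rm old}$. We start it from

$$q_t^{\rm old}(x_t)=\big[(1-r)P^\circ(w_t|y)+r\,\mathrm{Unif}(w_t)\big]\,\bar q_t(z_t|w_t).$$

This takes $TM^{O(k)}$ arithmetic operations, using Kalman smoothers and a forward-backward pass over the block words.

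**Corollary.** *Under the assumptions of Theorem 1, suppose that the first inner loop is solved to within $Te^{-k}$, and that later iterations do not increase $F$. Then every iterate has expected log-likelihood error per step, and expected time-averaged belief error, at most $Ce^{-ck}$.*

**Proof.** The constraints give $F_{\rm bound}=F+\sum_{t<T}\mathrm{KL}(q_t|q_t^{\rm old})\ge F$. Evaluating $F_{\rm bound}$ at the exact marginals shows that every iterate satisfies

$$F+\log P(y)\le\sum_{t<T}\mathrm{KL}\big(P(x_t|y)\,|\,q_t^{\rm old}\big)+Te^{-k}.$$

Lemma 2 bounds the continuous part of each divergence. For the discrete part, use $\mathrm{KL}(p|q)\le\mathrm{TV}(p,q)(1+\log(1/\min q))$. The logarithm is $O(k)$, and Lemma 6 for the exact marginals bounds the distance. Hence $\mathbb E[F-F^*]\le CTe^{-ck}$, and Theorem 1 applies. ∎

## 5 EXAMPLE: A FORWARD PASS IS NOT ENOUGH

### 5.1 THE SYSTEM

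The GPB filter with memory $n\ge0$ keeps one Gaussian *component* for each value of the last $n$ switches. At each step it extends every component by every mode, with a Kalman update and Bayes weights. This gives *branches*, indexed by words of length $n+1$. It then merges branches with the same last $n$ switches by moment matching.

Memory $1$ is GPB2. Memory $2k+1$ is the first forward pass of expectation propagation on our supernodes, with backward messages initialized to $P(y_{t+1:t+k}|x_t)$. The reason is that propagating $z_t$ to $z_{t+k}$ within a window is linear-Gaussian, and so commutes with the collapse.

Let the switches be independent fair bits, let $z_0\sim\mathcal N(0,1)$, and put

$$z_t=\begin{cases}z_{t-1}+1&\text{if }s_t=0,\\ z_{t-1}/2+\text{noise}&\text{if }s_t=1,\end{cases}\qquad y_t=s_tz_t+\text{noise},\qquad y_t'=s_t+\text{noise}. \tag{14}$$

All noises are independent and standard normal. Assumptions A1 and A2 hold, and A3 holds because $\mathbb EA_{s_t}^2=5/8$. So Theorem 1 applies.

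Let $p_t$ be the filter's probability that $s_t=0$, and let $\tilde P$ be its likelihood. The exact filtering probability has expectation $1/2$ at every time.

**Theorem 2.** *For the system (14) and every memory $n\ge0$, almost surely*

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^Tp_t=1\qquad\text{and}\qquad\liminf_{T\to\infty}\frac1T\log\frac{P(y_{1:T},y'_{1:T})}{\tilde P(y_{1:T},y'_{1:T})}\ge\log2.$$

### 5.2 THE TRAP

Suppose that the filter comes to believe that $z_t$ is large. A hypothesis that corrects this belief pays for each observation of the state, and every merge discards the hypothesis that has paid most. Meanwhile the mistaken estimate keeps growing.

Let $W_t$ be the second moment of $z_t$ under the filter's overall belief.

**Lemma 8.** *Fix $n$ and $K$. At any time $t_0\ge n$ with $W_{t_0}\le K$ and $|z_{t_0}|\le K$, the conditional probability that $W_t\to\infty$ is at least a constant $\delta(n,K)>0$.*

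**Proof.** Shift time so that $t_0=0$. Constants may now depend on $n$ and $K$.

Mode $0$ multiplies all weights by the same factor, and merges preserve moments. So component $0^n$ at time $t+n$ has the moments of the overall belief at time $t$, shifted by $n$.

Consider the event

$$E=\big\{|y_t|\le\sqrt t\text{ and }y_t'\le\sqrt t\text{ for all }t\ge1,\quad y_t'\le-\Lambda\text{ for }t\le t_1\big\}.$$

We choose $t_1\ge2n+1$ first and $\Lambda$ afterwards. Call time $t$ *harmless* if every component $u$ differs from its branch $0u$ by at most $2^{-t}$ in log weight, mean and variance. We show that on $E$ all times $t>n$ are harmless.

*Times $n<t\le t_1$.* Take any mixture with bounded second moment, and update it in either mode, omitting the factor for $y'$. Its total weight is multiplied by a factor bounded above and below. For the lower bound, note that at least half its weight lies on components with bounded second moments. Its normalized second moment also stays bounded. These bounds may depend on $t_1$, but not on $\Lambda$.

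It follows that $W_t$ is bounded for $t\le t_1$. Apply the same observation along a word, starting from the overall belief at time $t-n-1$. All branches at time $t$ then have bounded second moments, and the weight of $1u$ relative to $0u$ is at most $Ce^{y'_{t-n}}\le Ce^{-\Lambda}$. These times are harmless if $\Lambda$ is large.

*Times $t>t_1$.* We use induction, with constants independent of $t_1$ and $\Lambda$. At time $t-n-1$, component $0^n$ has mean $t+O(1)$ and variance $V_0\le K+1$, since the earlier perturbations are summable. Trace any branch at time $t$ back through the last $n$ harmless merges. Up to perturbations of size $O(2^{-t})$, it arises from this component by Kalman updates along its word.

Define $g_0=1$ and

$$\Omega_j=V_j/4+2,\qquad V_{j+1}=1-1/\Omega_j,\qquad g_{j+1}=g_j/(2\Omega_j).$$

After $j$ ones, the mean is $g_jt+O(\sqrt t)$ and the variance is $V_j+O(2^{-t})$. Apart from the factors for $y'$, the next one adds $-g_j^2t^2/(8\Omega_j)+O(t^{3/2})$ to the log weight, and each zero adds $O(t)$.

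When we compare $1u$ with $0u$, the factors for $y'$ cancel except for $e^{y'_{t-n}-1/2}\le e^{\sqrt t}$. If $u$ has $j$ ones, the log ratio of the weights is therefore at most

$$-\frac{g_j^2t^2}{8\Omega_j}+O(t^{3/2})\le-ct^2.$$

The merge changes branch $0u$ by $O(t^2e^{-ct^2})$. This is at most $2^{-t}$ if $t_1$ is large, which completes the induction.

On $E$, component $0^n$ thus has mean $t+O(1)$, and so $W_t\to\infty$.

It remains to bound the probability of $E$. The state has bounded fourth moments, since $\mathbb EA_{s_t}^4=17/32$. Choose $t_2\ge t_1$ large. Given $|z_{t_2}|\le1$, Markov's inequality shows that the constraints after $t_2$ hold with probability at least $1/2$. The constraints up to $t_2$, together with $|z_{t_2}|\le1$, have probability bounded below for $|z_0|\le K$. To see this, take all these switches equal to $1$, so that the relevant Gaussian densities are positive and continuous. ∎

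### 5.3 ALMOST SURE FAILURE

**Proof of Theorem 2.** Suppose that $W_t\le K$ and $|z_t|\le K$ hold together infinitely often. Lemma 8 and Lévy's zero-one law then force $W_t\to\infty$, a contradiction. So almost surely, for every $K$, this happens only finitely often.

The state approaches a stationary ergodic solution of (14) with finite fourth moment. The time averages of $z_t^4$, $y_t^4$ and $y_t'^2$ therefore converge. It follows that, for every $K$, the times with $W_t\le K$ have density zero.

The filter's predictive density at time $t$ equals

$$\frac{\mathcal N(y_t;0,1)\,\mathcal N(y_t';0,1)}{2p_t}. \tag{15}$$

In mode $1$, every predictive variance of $y_t$ is at least $1$. Hence $-\log p_t\le1+y_t^2/2+|y_t'|$.

A mode-$1$ branch with standardized innovation $\nu$ has likelihood at most $Ce^{-\nu^2/2}$ and posterior second moment at most $1+2y_t^2+2\nu^2$. Dividing by (15), we find that mode $1$ contributes at most

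$$\Xi_t=C(1+y_t^2)\,e^{y_t^2/2+|y_t'|}$$

to $W_t$. With $X_t=1+\sqrt{W_t}$, this gives

$$X_t\le(\sqrt{p_t}+\delta_t)X_{t-1},\qquad\text{where }\delta_t=(1+\sqrt{\Xi_t})/X_{t-1}.$$

Take logarithms, and use $X_T\ge1$ and the concavity of the logarithm:

$$\sum_{t\le T}\frac{1-\sqrt{p_t}}{1+\delta_t}\le\log X_0+\sum_{t\le T}\log(1+\delta_t).$$

Now $\delta_t\to0$ along times of density one, and $\log(1+\delta_t)\le C(1+y_t^2+|y_t'|)$ has bounded mean square in time. The right side is therefore $o(T)$, so $p_t\to1$ along times of density one. This is the first claim.

The same uniform integrability gives $\sum_{t\le T}\log p_t=o(T)$. Finally, $\prod_{t\le T}\mathcal N(y_t;0,1)\mathcal N(y_t';0,1)$ divided by the true likelihood is a nonnegative martingale, and so is almost surely bounded. Multiplying (15) over $t$ gives the second claim. ∎

## 6 DISCUSSION AND CONCLUSIONS

Under A1–A3, the expectation constraints are strong enough to make the Bethe free energy accurate at every horizon. Two ingredients carry the proof.

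1. Across a typical block the Gaussian kernel is bounded by a product of quadratic potentials, at exponentially small cost. Such potentials are exactly what the constraints transmit.
2. A pseudo-posterior that favors atypical blocks pays more in relative entropy than it gains from their inconsistency.

Together, the two theorems turn an empirical observation of Heskes and Zoeter (2002) into a separation. On the system (14), the free energy has a log-likelihood error per step that vanishes exponentially with the cluster size. The forward pass eventually loses at least $\log2$ per step, however many switches it remembers.

The results have limits. Theorem 1 holds in expectation over data from the model and on average over time. It takes the dynamics to depend on the current mode only, and it gives no quantitative guarantee for $k=0$. We have not optimized the exponent or shown that it beats other schemes that truncate memory.

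The theorem concerns points of low free energy, and does not cover every fixed point of expectation propagation. The starting point in Section 4.4 is itself accurate, so the corollary shows that low free energy is attainable and that further descent preserves accuracy. It does not show convergence from an arbitrary start. Theorem 2 uses a mode without process noise, and the time before the filter fails may be very long.

A natural next question is whether, for large clusters, all local minima are accurate under a stronger observability condition. Combined with the relation between stable fixed points and local minima, a positive answer would carry the guarantee over to damped expectation propagation whenever it converges to a stable fixed point.
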